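# The Error and the Cost of Inexact Gradients in Nonsmooth Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-order methods for linearly constrained bilevel optimization pass inexact hypergradients to an algorithm for $L$-Lipschitz nonconvex functions. We study how well this second step can be done. From gradients with adversarial error $\alpha$, we obtain expected Goldstein accuracy $\sqrt{\alpha^2+\epsilon^2}$ at radius $\delta$ in $O(\delta^{-1}\epsilon^{-3})$ expected calls. More generally, if error $\sqrt{\alpha^2+r^2}$ has price $c(r)$, the expected cost is of order $\delta^{-1}\epsilon^{-3}\big(\int_{\Theta(\epsilon)}^L\sqrt{c(r)}\,dr\big)^2$. We prove matching lower bounds for all randomized algorithms, even those that receive exact function values. These bounds require large dimension, $\alpha\le L/2$, and an initial gap $\Delta$ with $\delta L\lesssim\Delta\lesssim\delta L^2/\epsilon$. As a consequence of the upper bound, a hypergradient oracle of cost $\widetilde O(1/r)$ yields the rate $O(\delta^{-1}\epsilon^{-3})$, with no logarithms, in place of $\widetilde O(\delta^{-1}\epsilon^{-4})$. Finally, we show that without function values, the best attainable accuracy rises from $\alpha$ to $2\alpha$ as the required confidence tends to one.

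## 1 Introduction

A bilevel program with linear inequality constraints has the form
$$
\text{minimize}_x\ F(x):=f(x,y^*(x))\quad\text{subject to}\quad y^*(x)=\arg\min_{y:\,Ax-By\le b}g(x,y).\tag{1.1}
$$
Changes in the active set make $F$ nonsmooth even when $f$ and $g$ are smooth. The usual goal is therefore Goldstein stationarity [2, 3]. One seeks a point $x$ with small $s_\delta(x)$, the least norm of a convex combination of subgradients taken within distance $\delta$ of $x$.

Kornowski, Padmanabhan, Wang, Zhang, and Sra [1] gave a dimension-free first-order method for (1.1), assuming access to the optimal dual variable. It has two parts. An inner routine approximates $\nabla F$ to accuracy $r$ using $\widetilde O(1/r)$ gradients of $f$ and $g$. An outer algorithm takes gradients of error $\alpha$ and is stated to reach $\mathbb E s_\delta\le\alpha+\epsilon$ in $O(\delta^{-1}\epsilon^{-3})$ calls. In this analysis the errors of the two parts add and their costs multiply, giving $\widetilde O(\delta^{-1}\epsilon^{-4})$ overall. This leads us to ask:

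> *How much accuracy, and how much work, must be lost to an inexact gradient oracle?*

We show that the errors need not add and the costs need not multiply, and we prove lower bounds that match our improved rates.

### 1.1 Our contributions

Let $F$ be $L$-Lipschitz with $F(0)-\inf F\le\Delta$. The lower bounds in (1) and (2) hold for all randomized algorithms, even with exact function values. They assume large dimension, $\alpha\le L/2$, $\Delta\gtrsim\delta L$, and sufficiently small $\epsilon$; see (3.1).

**(1) Errors combine in quadrature.** Our first result concerns an oracle whose error cannot be reduced.

**Theorem 1.1 (Informal; Theorems 3.1 and 4.1).** *Given gradients of error $\alpha$, the expected number of calls needed for $\mathbb E s_\delta\le\sqrt{\alpha^2+\epsilon^2}$ is $\Theta(\Delta L^2\delta^{-1}\epsilon^{-3})$ in the regime above. Equivalently, the number needed for $\mathbb E s_\delta\le\alpha+\epsilon$ is*
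$$
\Theta\left(\frac{\Delta L^2}{\delta\,(\alpha\epsilon+\epsilon^2)^{3/2}}\right).
$$

For fixed $\alpha>0$, the optimal exponent of $1/\epsilon$ is thus $3/2$, half of that in [1]. A change of algorithm is needed to get there. On a one-dimensional example, the algorithm of [1] stalls near $2\alpha$ when $\alpha\ll L$, so its stated guarantee is off by a factor of two in $\alpha$ (Proposition 5.1).

**(2) The cost of accuracy.** Next, we let the algorithm choose the error of each call and pay accordingly.

**Theorem 1.2 (Informal; Theorems 3.1 and 4.1).** *Let a gradient of error $\sqrt{\alpha^2+r^2}$ cost $c(r)$, for any nonincreasing $c\ge1$. In the regime above, the optimal expected cost of reaching $\mathbb E s_\delta\le\sqrt{\alpha^2+\epsilon^2}$ is*
$$
\frac{\Delta}{\delta\epsilon^3}\left(\int_{\epsilon}^L\sqrt{c(r)}\,dr\right)^2,
$$
*up to absolute constant factors in front and in the lower limit of integration.*

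For $c(r)=(L/r)^\beta$ there is a transition at $\beta=2$:

| Price exponent | $\beta<2$ | $\beta=2$ | $\beta>2$ |
|---|---|---|---|
| Optimal cost | $\delta^{-1}\epsilon^{-3}$ | $\delta^{-1}\epsilon^{-3}\log^2(1/\epsilon)$ | $\delta^{-1}\epsilon^{-1-\beta}$ |

The inner routine of [1] falls in the first column. With that routine unchanged, we obtain the rate $O(\delta^{-1}\epsilon^{-3})$ asked for in [1, Section 7]. No method that sees the bilevel program only through values and hypergradients does better in the regime above (Section 6).

**(3) The cost of confidence.** The preceding guarantees hold in expectation. Gradients alone cannot turn them into high-probability guarantees.

**Theorem 1.3 (Informal; Theorem 5.2).** *Let $\alpha\le L/2$. As the required success probability tends to one and $\Delta/(\delta L)$ grows, the best dimension-free accuracy from gradients of error $\alpha$ tends to $2\alpha$. If function values are also available, it remains $\alpha$.*

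### 1.2 Related work

Zhang et al. [3] and Davis et al. [4] established the $\widetilde O(\delta^{-1}\epsilon^{-3})$ rate for Goldstein stationarity. Cutkosky, Mehta, and Orabona [5] obtained the optimal rate for unbiased stochastic gradients, and Jordan et al. [6] showed that dimension-free rates require randomization. Our algorithm samples a gradient on each step's segment, as in [5], and is a momentum method, as in Zhang and Cutkosky [9]. Its use of a barrier follows the local-norm analyses of online learning [10].

The closest lower bound is that of Kornowski [7]. It gives $\Omega(\Delta L^2\delta^{-1}\epsilon^{-3})$ for zero-respecting algorithms with exact gradients, also under $\epsilon\lesssim\delta L^2/\Delta$. From [7] we take the arrangement of coordinates into sequentially revealed blocks, the saturating separable term, and the use of one test direction against all nearby gradients. The random embedding with bounded queries follows Carmon et al. [8]. We add layers that are visible at different prices, and a direction that is visible at none.

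Inexact oracles are well studied in convex optimization [11]. For smooth nonconvex functions, it is known that the squared bias adds to the squared gradient norm [12]. That argument uses a descent lemma, which Lipschitz functions lack. Our estimator is a randomized multilevel Monte Carlo estimator [13, 14], modified to tolerate the irreducible error $\alpha$. Multilevel estimators have been used in optimization by Asi et al. [15], Hu, Chen, and He [16], and Paing and Jacot [17]. Their near-optimality for quadrature is studied in [18].

For (1.1), the best rate we know of is $\widetilde O(\delta^{-1}\epsilon^{-3})$, due to Zhao et al. [19]. They assume that the active set is identified, and they make the inner routine cheaper while keeping the outer algorithm of [1]. Our outer algorithm also removes the logarithm from their rate.

## 2 Preliminaries

All norms are Euclidean, and $\mathrm{clip}_r(v):=\min\{1,r/\|v\|\}\,v$. We write $\partial F$ for the Clarke subdifferential. Numbered references to [1] follow its June 2024 version.

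**Definition 2.1.** For Lipschitz $F$, let $\partial_\delta F(x):=\mathrm{conv}\bigcup_{\|x'-x\|\le\delta}\partial F(x')$ and $s_\delta(x):=\mathrm{dist}(0,\partial_\delta F(x))$.

The set $\partial_\delta F(x)$ is compact and convex. Its minimum-norm element $q$ satisfies $\langle v,q\rangle\ge\|q\|^2$ for every $v\in\partial_\delta F(x)$.

### 2.1 Assumptions

Fix $L,\Delta>0$, an error $\alpha\ge0$, and a nonincreasing price $c:(0,L]\to[1,\infty)$. Define
$$
J(\epsilon):=\int_\epsilon^L\sqrt{c(r)}\,dr .
$$

**Assumption 2.2.** An *instance* consists of:

1. an $L$-Lipschitz $F:\mathbb R^d\to\mathbb R$ with $F(0)-\inf F\le\Delta$;
2. a measurable oracle $\mathsf O$ such that, for each $r\in(0,L]$ and almost every $x$,
$$\|\mathsf O(x,r)-\nabla F(x)\|^2\le\alpha^2+r^2.$$

An algorithm knows all parameters. It adaptively chooses pairs $(x,r)$, paying $c(r)$ to see $\mathsf O(x,r)$, and finally outputs any point $x^{\rm out}$. An algorithm *with values* also receives $F(x)$ with each call.

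A *fixed oracle* ignores $r$, has error at most $\alpha$, and has price $c\equiv1$. This is the setting of [1, Theorem 4.5].

## 3 Lower bound: hiding a function inside the oracle's error

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Suppose that*
$$
\alpha\le L/2,\qquad C\delta L\le\Delta\le\frac{\delta L^2}{C\epsilon}.\tag{3.1}
$$
*Fix a price $c$ and consider randomized algorithms with values.*

*(a) For all large $d$, any algorithm that guarantees $\mathbb E s_\delta(x^{\rm out})\le\sqrt{\alpha^2+\epsilon^2}$ has, on some instance, expected cost at least*
$$
\frac{\Delta}{C\delta\epsilon^3}\,J(160\epsilon)^2 .
$$

*(b) Fix any bound on the expected cost and any $\xi>0$. For all large $d$, any algorithm obeying that bound has, on some instance, $s_\delta(x^{\rm out})\ge\alpha-\xi$ with probability at least $1-\xi$.*

*For $c\equiv1$, both statements hold within the class of fixed oracles.*

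### 3.1 Main technical ideas

The proof is in Appendix A. The hard function has $\Theta(\Delta/(\delta\epsilon))$ blocks of coordinates, which must be discovered in order. Its main term is flat in every undiscovered coordinate. The missing slope is supplied by terms of tiny amplitude, each of which reveals one new coordinate per call.

Each block is split into layers. The small term of layer $k$ has gradient norm about $2^{-k}L$, so an oracle with a coarser tolerance may omit it. We choose the layer sizes so that progress per unit price has the same upper bound at every tolerance. This balancing produces the integral $J$.

One further coordinate has slope $\alpha$, and the oracle always omits it. It is orthogonal to the descent direction inside the blocks, so the two slopes combine in quadrature.

## 4 Upper bound: momentum with a barrier

Let $\tau=\epsilon/\sqrt2$ and $r_k=2^{-k}L$. Let $K$ be the least integer with $r_K\le\tau/2$, and set
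$$
C_k=\sum_{i=1}^kc(r_i),\qquad S=\sum_{k=1}^Kr_k\sqrt{C_k},\qquad\sigma^2=4LS,\qquad\pi_k=\frac{r_k}{L\sqrt{C_k}}.
$$
Note that $\sum_k\pi_k\le1$.

**Algorithm 1** (Multilevel gradient estimate). Input: a point $z$ and a resolution $\theta\ge\tau$.

1. Draw level $k\in[K]$ with probability $\pi_k$. If no level is drawn, or if $r_{k-1}\le\theta/2$, return $0$.
2. Set $h_0=0$ and $h_i=h_{i-1}+\mathrm{clip}_{r_{i-1}}(\mathsf O(z,r_i)-h_{i-1})$ for $i=1,\dots,k$.
3. Return $(h_k-h_{k-1})/\pi_k$.

**Algorithm 2** (Barrier momentum). Set $x_1=p_1=0$ and
$$
W=\frac{480\sigma^2}{\tau},\qquad\eta=\frac{\delta}{28W},\qquad\varrho=\frac\delta4,\qquad T=\left\lceil\Big(\frac{56\Delta}{\delta}+20L\Big)\frac W{\tau^2}\right\rceil .
$$
For $t=1,\dots,T$:

1. Set $\theta_t=\tau/(1-\|p_t\|)$, $\ m_t=\theta_tp_t$, and $x_{t+1}=x_t-\eta m_t$.
2. Let $z_t$ be a uniform point of $[x_t,x_{t+1}]$ plus an independent uniform vector from the ball of radius $\varrho$.
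3. Obtain $\hat g_t$ from Algorithm 1 at $(z_t,\theta_t)$, and set $p_{t+1}=p_t+(\hat g_t-m_t)/W$.

Output a uniformly random point among $x_1,\dots,x_T$.

**Theorem 4.1.** *Under Assumption 2.2, for every $d$, every $\delta>0$, and $0<\epsilon\le L$, Algorithm 2 satisfies $\mathbb E\,s_\delta(x^{\rm out})^2\le\alpha^2+\epsilon^2$. It uses no function values, and its expected cost is*
$$
O\left(\frac{\Delta+\delta L}{\delta\epsilon^3}\,J(\epsilon/12)^2\right).
$$

*Proof sketch; see Appendix B for the complete proof.* For any vectors $g,h,m,q$, expanding both sides gives
$$
2\langle g,m\rangle=\|q\|^2+\|m\|^2-\|h-g\|^2+2\langle h-m,m-q\rangle+2\langle g-q,q\rangle+\|h-g-m+q\|^2.\tag{4.1}
$$
Take $g$ to be the true gradient, $h$ the mean of its estimate, and $q$ the minimum-norm element of a nearby Goldstein subdifferential. The last two terms are then nonnegative, and the oracle's error enters only through its square.

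It remains to sum $\langle h-m,m-q\rangle$ over time. A barrier for the unit ball controls the part involving $m$. The part involving $q$ telescopes while $q$ is unchanged. When $q$ changes, a convex combination of its old and new values has smaller norm, and this gain pays for the change. ∎

## 5 The factor of two: clipping and high confidence

The proof of [1, Lemma B.2] bounds the distance between two points of a ball by its radius. Using the diameter instead gives $2\alpha+\epsilon$ in [1, Theorem 4.5]. This correction affects only constants in the bilevel rate of [1]. The next example shows that it is needed. Proofs for this section are in Appendix C.

**Proposition 5.1.** *Let $0<\alpha<L$ and $\delta,\xi>0$. There are a bounded $L$-Lipschitz $F:\mathbb R\to\mathbb R$ and a fixed oracle on which [1, Algorithm 3], with the parameters of [1, Theorem 4.5] and $T=\Theta(\epsilon^{-3})$, satisfies*
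$$
\liminf_{\epsilon\to0}\ \mathbb E s_\delta(x^{\rm out})\ge\frac{2\alpha L}{L+\alpha}-\xi .
$$

Theorem 4.1 avoids this factor in expectation. At high confidence, it is avoidable only with function values.

**Theorem 5.2.** *Consider fixed oracles with $0<\alpha\le L/2$. Let $\zeta\in(0,1)$ and $0<\epsilon\le L$.*

*(a) Every algorithm without values, however many calls it makes, has a one-dimensional instance on which*
$$\Pr\big[s_\delta(x^{\rm out})\ge2(1-\zeta)\alpha\big]\ge\zeta-\alpha\delta/\Delta .$$

*(b) Without values, $s_\delta(x^{\rm out})\le2\alpha+\epsilon$ is attainable with probability at least $1-\zeta$.*

*(c) With values, $s_\delta(x^{\rm out})\le\sqrt{\alpha^2+\epsilon^2}$ is attainable with probability at least $1-\zeta$.*

*In (b) and (c), the expected number of calls is independent of $d$ and polynomial in $L/\epsilon$, $\Delta/(\delta\epsilon)$, and $\log(1/\zeta)$.*

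## 6 Consequences for linearly constrained bilevel programs

**Corollary 6.1.** *Let the hyperobjective in (1.1) be $L$-Lipschitz with initial gap at most $\Delta$. Suppose that for every $r\in(0,L]$, a routine approximates $\nabla F$ to accuracy $r$ almost everywhere using at most $Q(L/r)^\beta$ oracle calls, where $Q\ge1$ and $0\le\beta<2$. Then, for $\epsilon\le L$, one can reach $\mathbb E s_\delta\le\epsilon$ in*
$$O_\beta\big(Q(\Delta+\delta L)L^2\delta^{-1}\epsilon^{-3}\big)$$
*expected oracle calls.*

*Proof.* Apply Theorem 4.1 with $\alpha=0$, noting that $J(\epsilon/12)\le\sqrt Q\,L/(1-\beta/2)$. ∎

Given the exact dual variable, [1, Theorem 5.3] supplies such a routine for any $\beta\in(1,2)$. We read that theorem with a Lipschitz Hessian for $g$, which its proof uses. Given active-set identification, so does the oracle of [19].

The lower bound transfers because the stated assumptions of [1] allow every Lipschitz hyperobjective that is bounded below.

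**Proposition 6.2.** *Every $L$-Lipschitz $F$ that is bounded below is the hyperobjective of a program (1.1) with scalar $y$ and one constraint, in which:*

- *$f(x,y)=2Ly$;*
- *$g$ is $\frac32$-smooth, and $\frac12$-strongly convex in $y$;*
- *$y^*=F/(2L)$ and $\lambda^*=0$.*

*Proof.* We use Wells's extension theorem [20]. It states that data $(\phi,V)$ on a subset of Euclidean space extend to a function with $M$-Lipschitz gradient, equal to $V$ on that subset, provided that all pairs $a,a'$ in the subset satisfy
$$
\phi(a')\le\phi(a)+\tfrac12\langle V(a)+V(a'),a'-a\rangle+\tfrac M4\|a-a'\|^2-\tfrac1{4M}\|V(a)-V(a')\|^2 .
$$
On the graph $y=F(x)/(2L)$, prescribe $\phi=y^2/2$ and $V=(0,y)$. The condition reduces to $|y-y'|\le M\|a-a'\|$, which holds for $M=1/2$.

Set $g=y^2/2-\phi$. It has the stated smoothness and convexity, and $\partial_yg$ vanishes on the graph. Finally, constrain $y$ to be at least a constant smaller than $\inf F/(2L)$. ∎

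These programs satisfy Assumptions 2.2, 2.4, and 2.5 of [1]. Theorem 3.1 therefore applies to any method for that class whose calls return only $F$, $y^*$, $\lambda^*$, and approximate hypergradients.

## 7 Limitations and future directions

Our lower bound uses a very large dimension and, like that of [7], does not cover $\delta\ll\Delta\epsilon/L^2$. In the bilevel setting it does not cover methods that use the gradients of $f$ and $g$ in other ways, and Proposition 6.2 gives no Lipschitz bound on the Hessian of $g$. Theorem 5.2 identifies the attainable accuracy at high confidence, but we do not claim that its rates are optimal. It would be interesting to obtain part (c) at the cost of Theorem 4.1.

# Appendix

## A Proofs from Section 3

Rescaling the argument and the value of $F$ preserves the ratios $\Delta/(\delta\epsilon)$, $L/\epsilon$, $\alpha/\epsilon$, and $J(160\epsilon)/\epsilon$. We may therefore assume $\delta=1/2$ and $\epsilon=1/10$. Put $N=\lfloor\Delta/64\rfloor$. For large $C$, condition (3.1) gives
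$$
L\ge32,\qquad\Delta\ge4L,\qquad N\ge\Delta/128,\qquad\sqrt{2N}\le L/5 .
$$

### A.1 Construction of the hard function

**Layers.** Let $r_k=2^{-k}L$ and $\ell_k=r_k/8$ for $k=0,\dots,K$, where in this appendix $K$ is the largest index with $\ell_K\ge1$. Define
$$
c_0=c(L),\qquad c_k=c(r_k)-c(r_{k-1}),\qquad Z=\sum_{k=0}^K\ell_k\sqrt{c_k}.
$$
Since $r_K<16$ and $\sqrt{c(r_k)}\le\sum_{i\le k}\sqrt{c_i}$,
$$
J(16)\le\sum_{k=1}^Kr_k\sqrt{c(r_k)}\le16Z.\tag{A.1}
$$

Discard the layers with $c_k=0$. For the others, set $e_k=\sqrt{c_k}/Z$ and $n_k=\lceil\ell_k/e_k\rceil$. Then $\sum_k\ell_ke_k=1$, so $e_k\le1\le\ell_k$, and
$$
n_ke_k^2\ge\ell_ke_k,\qquad1\le\sum_kn_ke_k^2\le2.\tag{A.2}
$$

Our variable $z\in\mathbb R^n$ has a coordinate $z_{jki}$ for each block $j\in[N]$, layer $k$, and $i\in[n_k]$. It has one extra coordinate $z_0$. We call $e_k^2$ the *mass* of $z_{jki}$.

Fix a smooth even $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$, and has $|\varphi'|\le2$. Let $\Phi(t)=\int_0^t\varphi$, so that $|\Phi|\le2$. Let $0<\gamma<\min\{1/2,\min_ke_k\}$. Below, $o(1)$ denotes a term that tends to zero uniformly in $z$ as $\gamma\to0$, with everything above held fixed.

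**Ramps.** Define
$$
a_k(t)=\int_0^t\varphi\Big(\frac u{8e_k}\Big)\Big(1-\varphi\Big(\frac{2u}{\gamma^n}\Big)\Big)du .
$$
Then $0\le a_k'\le1$ and $|a_k|\le16e_k$. Moreover:

- $a_k(t)=0$ for $|t|\le\gamma^n/2$;
- $a_k'(t)=1$ for $\gamma^n\le|t|\le8e_k$;
- $|a_k(t)|\ge7e_k$ for $|t|\ge8e_k$.

**Gates.** Measure the progress of block $j$ by $b_j(z)=\big(\sum_{k,i}a_k(z_{jki})^2\big)^{1/2}$. Fix a smooth $1$-Lipschitz $\omega:\mathbb R\to[0,\pi/2]$ that equals $\pi/2$ on $(-\infty,1]$ and $0$ on $[3,\infty)$. Set
$$
\chi_j(z)=\sin\omega(b_j(z))\prod_{j'<j}\cos\omega(b_{j'}(z)).
$$
These are spherical coordinates in the angles $\omega(b_j)$. The partial derivatives of $\chi$ with respect to the angles, after appending the coordinate $\prod_j\cos\omega(b_j)$, are orthogonal and have norm at most one. The map $z\mapsto(b_j)_j$ is $1$-Lipschitz. Hence $\chi:\mathbb R^n\to[0,1]^N$ is smooth and $1$-Lipschitz, and $\|\chi\|\le1$.

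If $b_j\le1$ for some $j$, then $\|\chi\|=1$ and $\chi_{j'}=0$ for all $j'>j$.

**Small terms.** For $w\in\mathbb R^{n_k}$, let
$$
\mu_k(w)=\sum_{i=1}^{n_k}\gamma^i\,\Phi(w_i/\gamma^i)\prod_{i'<i}\big(1-\varphi(w_{i'}/\gamma^{i'})\big),\qquad
\nu_i(w)=\varphi(w_i/\gamma^i)\prod_{i'<i}\big(1-\varphi(w_{i'}/\gamma^{i'})\big).
$$
Then $|\mu_k|\le4\gamma$ and $|\partial_i\mu_k-\nu_i|\le\sum_{i''>i}4\gamma^{i''-i}\le8\gamma$. The $\nu_i$ are nonnegative, and
$$\sum_i\nu_i=1-\prod_i\big(1-\varphi(w_i/\gamma^i)\big).$$
This sum is at most $1$, and it equals $1$ if some $|w_i|\le\gamma^n$.

**The function.** Write $z_{jk}=(z_{jki})_i$ and define
$$
H_k(z)=\sum_j\chi_j(z)\mu_k(z_{jk}),\qquad H(z)=\sum_{j,k,i}e_ka_k(z_{jki})+\sum_k\ell_kH_k(z),\qquad G(z)=H(z)+\alpha\Phi(z_0).
$$
Call layer $k$ *visible* at tolerance $r$ if $r\le r_k$. Let $G_r$ be $H$ with the terms $\ell_kH_k$ of the invisible layers removed.

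**Lemma A.1.** *For small $\gamma$, we have $G(0)=0$, $\ G\ge-\Delta$, $\ \|\nabla G\|\le L/\sqrt2$, and $\|\nabla G-\nabla G_r\|^2\le\alpha^2+r^2$. If $c\equiv1$, then $G_r=H$ for every $r$.*

*Proof.* Clearly $G(0)=0$. By (A.2), $|G|\le32N+2\alpha+o(1)\le\Delta$.

Terms in which a derivative falls on $\chi$ carry a factor $\mu_k=o(1)$. Hence $\|\nabla H_k\|\le1+o(1)$, and
$$
\partial_{jki}H(z)=e_ka_k'(z_{jki})+\ell_k\chi_j(z)\nu_i(z_{jk})+o(1).\tag{A.3}
$$
It follows that $\|\nabla H\|\le\sqrt{2N}+L/4+o(1)\le L/2$. Since $H$ does not depend on $z_0$, we get $\|\nabla G\|^2\le L^2/4+\alpha^2\le L^2/2$.

The invisible layers have $\sum\ell_k\le r/4$, which gives the error bound. If $c\equiv1$, only layer $0$ is present, and it is always visible. ∎

### A.2 A common direction for all nearby gradients

Write $\alpha_+=\sqrt{\alpha^2+1/16}$.

**Lemma A.2.** *For small $\gamma$ the following holds. If $|z_0|\le1/2$, there is a vector $v$ with $\|v\|\le1$ and $|\langle v,z\rangle|\le17\sqrt n$ such that*
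$$\langle\nabla G(z'),v\rangle\ge\alpha\qquad\text{whenever }\|z'-z\|\le1/2.$$
*If also $b_N(z)\le1$, this holds with $\alpha_+$ in place of $\alpha$.*

*Proof.* For the first claim, take the coordinate vector $v_0$ of $z_0$.

For the second, define $w_{jki}=\chi_j(z)e_k$ and $w_0=0$, so that $\|w\|\le\sqrt2$. By (A.3),
$$
\langle\nabla H(z'),w\rangle=\sum_j\chi_j(z)\sum_k\Big[e_k^2\sum_ia_k'(z'_{jki})+\chi_j(z')\,\ell_ke_k\sum_i\nu_i(z'_{jk})\Big]+o(1).
$$
Let $M_{jk}$ be the total mass of the coordinates in layer $k$ of block $j$ with $|z'_{jki}|>8e_k$. We claim that the bracket is at least $\chi_j(z')(\ell_ke_k-M_{jk})$. Both of its terms are nonnegative, and there are two cases.

- If some $|z'_{jki}|\le\gamma^n$, the second term equals $\chi_j(z')\ell_ke_k$.
- Otherwise, the first term is at least $n_ke_k^2-M_{jk}\ge\ell_ke_k-M_{jk}$. Multiplying this nonnegative term by $\chi_j(z')\le1$ gives the claim.

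If $\chi_j(z')>0$, then $b_j(z')<3$, and so $\sum_kM_{jk}\le9/49<1/5$. Also $\|\chi(z)\|=1$ and $\|\chi(z')-\chi(z)\|\le1/2$. Therefore, for small $\gamma$,
$$
\langle\nabla H(z'),w\rangle\ge\tfrac45\langle\chi(z),\chi(z')\rangle-o(1)\ge\tfrac25-o(1)\ge\tfrac{\sqrt2}4 .
$$

The partial derivative of $H$ vanishes in any coordinate whose absolute value exceeds $16$. We may thus set $w_{jki}=0$ wherever $|z_{jki}|>17$ without changing this inner product. After doing so, take $v=\big(\alpha v_0+w/(4\sqrt2)\big)/\alpha_+$. ∎

We now fix $\gamma$ so that Lemmas A.1 and A.2 hold.

### A.3 Random embedding

Fix a small $\xi>0$. Let $U\in\mathbb R^{d\times n}$ have independent $\mathcal N(0,(1-\xi)/d)$ entries. The event
$$\mathcal E=\{(1-2\xi)I\preceq U^\top U\preceq I\}$$
has probability tending to one as $d\to\infty$.

For a large radius $R$, choose a smooth $\kappa$ with $0\le\kappa'\le1$ that is the identity on $[0,R]$ and constant on $[R+1,\infty)$. The map $\rho(x)=\kappa(\|x\|)\,x/\|x\|$ is $1$-Lipschitz and has norm at most $R+1$. Define
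$$
F(x)=G(U^\top\rho(x))+\tfrac L{\sqrt2}\big(\|x\|-\kappa(\|x\|)\big).
$$
Define $F_r$ in the same way from $G_r$, and let $\mathsf O(x,r)=\nabla F_r(x)$.

On $\mathcal E$, the radial component of $\nabla F$ is a convex combination of $L/\sqrt2$ and the radial component of $U\nabla G$. The tangential component has norm at most $L/\sqrt2$. So $F$ is $L$-Lipschitz. By Lemma A.1, $(F,\mathsf O)$ is an instance, and its oracle is fixed if $c\equiv1$.

**Lemma A.3.** *For large $R$, independent of $d$, the following holds on $\mathcal E$. Let $z=U^\top\rho(x)$. If $|z_0|\le1/2$, then $s_\delta(x)\ge\alpha-3\xi L$. If also $b_N(z)\le1$, then $s_\delta(x)\ge\alpha_+-3\xi L$.*

*Proof.* Since $F$ is smooth, it suffices to bound $\langle\nabla F(x'),\cdot\rangle$ from below on one vector of norm at most $1$, uniformly over $\|x'-x\|\le1/2$.

Suppose $\|x\|\ge R+2$. The radial derivative at $x'$ is then $L/\sqrt2$, so
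$$\langle\nabla F(x'),x/\|x\|\rangle\ge L/\sqrt2-L/R\ge\alpha_+.$$

Suppose instead $\|x\|<R+2$. Take $v$ from Lemma A.2 and put $z'=U^\top\rho(x')$, so that $\|z'-z\|\le1/2$. If $\|x'\|\le R$, then $\nabla F(x')=U\nabla G(z')$. Otherwise,
$$\nabla F(x')=\lambda_1U\nabla G(z')+\lambda_2\,x'/\|x'\|,\qquad|1-\lambda_1|\le3/R,\quad|\lambda_2|\le2L,$$
and
$$|\langle x'/\|x'\|,Uv\rangle|=|\langle z',v\rangle|/\kappa(\|x'\|)\le(17\sqrt n+1)/R.$$
In both cases,
$$
\langle\nabla F(x'),Uv\rangle\ge\langle\nabla G(z'),v\rangle-2\xi L-O(L\sqrt n/R).
$$
Taking $R$ large finishes the proof. ∎

### A.4 Proof of Theorem 3.1

**Revealed coordinates.** We maintain a set of revealed coordinates, initially empty. The *current block* is the first block that is not fully revealed. A call with tolerance $r$ reveals the first unrevealed coordinate, if there is one, of each visible layer of the current block. If the revealed mass of that block is then at least $1/256$, we reveal the rest of the block for free. The coordinate $z_0$ is never revealed.

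Apart from the free step, a call reveals mass at most
$$\sum_{k\text{ visible}}c_k/Z^2\le c(r)/Z^2.$$
Revealing all $N$ blocks therefore costs at least $\Gamma:=NZ^2/256$.

Call $z$ *quiet* if all its unrevealed coordinates are smaller than $\gamma^n/2$ in absolute value. On the open set of quiet points, three things hold.

- The ramps of the unrevealed coordinates vanish.
- Every block that is not fully revealed has $b_j<1$. Thus the gates after the current block vanish.
- In each layer of the current block, the first unrevealed coordinate makes all later summands of $\mu_k$ vanish.

So if $z$ is quiet before a call, $\nabla G_r(z)$ is supported on the coordinates revealed by the end of that call.

**All queries are quiet.** Fix an integer $T_0$. Simulate the first $T_0$ calls with a modified oracle, which zeroes the entries of $\nabla G_r(z)$ outside the coordinates revealed by the end of the call. Its answer at $x$, including the exact value $F(x)$, is determined by $x$, $r$, $U^\top\rho(x)$, and the revealed columns of $U$. Treat the output, if it is reached, as one more query.

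Fix a column $u$ of $U$. Condition on the other columns and on the algorithm's random seed. Until $u$ is revealed, the simulation depends on it only through the numbers $\langle u,\rho(x_t)\rangle$.

Apply Gram–Schmidt to the vectors $\rho(x_t)$ chosen while $u$ is unrevealed. Given the past, the component of $u$ along each new direction is $\mathcal N(0,(1-\xi)/d)$. The projection of $u$ onto their span thus has expected squared norm at most $(T_0+1)/d$. By Markov's inequality and a union bound over columns, the probability that some $U^\top\rho(x_t)$ is not quiet is at most
$$
\frac{4n(R+1)^2(T_0+1)}{\gamma^{2n}\,d}.
$$
If all queries are quiet, the simulated and real runs coincide, by induction on the calls.

Now draw $U$ conditioned on $\mathcal E$, and take $d$ large. By Lemma A.3, with probability at least $1-\xi$ the following holds:

> $(\star)$ If the algorithm stops within $T_0$ calls, then $s_\delta(x^{\rm out})\ge\alpha-3\xi L$. If it has also paid less than $\Gamma$, then $s_\delta(x^{\rm out})\ge\alpha_+-3\xi L$.

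**Conclusion.** Suppose that the expected cost is at most $\Gamma_0$ on every instance, and take $T_0=\lceil\Gamma_0/\xi\rceil$. Since $c\ge1$, the algorithm stops within $T_0$ calls with probability at least $1-\xi$. Part (b) follows from $(\star)$ by averaging over $U$ and renaming $\xi$.

For (a), suppose $\Gamma_0=\Gamma/2$. The algorithm then pays less than $\Gamma$ with probability at least $1/2$. Averaging over $U$, for small $\xi$,
$$
\mathbb E s_\delta(x^{\rm out})\ge\frac{\alpha+\alpha_+}2-5\xi L\ge\sqrt{\alpha^2+\tfrac1{64}}-5\xi L>\sqrt{\alpha^2+\epsilon^2}.
$$
So some instance violates the guarantee. A successful algorithm must therefore have expected cost above $\Gamma/2$ on some instance. By (A.1), $\Gamma/2=\Omega(\Delta J(16)^2)$, and $16=160\epsilon$. ∎

## B Proofs from Section 4

We return to the notation of Section 4. Since $S\ge L/2$, we have $\sigma^2\ge2L^2$ and $W\ge960L$. Since $r_{K+1}>\tau/8\ge\epsilon/12$,
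$$
S\le2\sum_{i=1}^Kr_i\sqrt{c(r_i)}\le4J(\epsilon/12).\tag{B.1}
$$

### B.1 The gradient estimate

**Lemma B.1.** *For almost every $z$, the output $\hat g$ of Algorithm 1 satisfies*
$$
\|\mathbb E\hat g-\nabla F(z)\|^2\le\alpha^2+\theta^2/4,\qquad\mathbb E\|\hat g\|^2\le\sigma^2,\qquad\|\hat g\|\le2\sigma^2/\theta .
$$
*Its expected cost is at most $S/L$, and $\hat g=0$ if $\theta\ge2L$.*

*Proof.* Let $g=\nabla F(z)$. We show by induction that $\|h_k-g\|^2\le\alpha^2+r_k^2$. This holds for $k=0$ because $\|g\|\le L$.

Write $o=\mathsf O(z,r_k)$. If no clipping occurs, then $h_k=o$ and the bound holds. Otherwise $h_k=(1-\lambda)h_{k-1}+\lambda o$ with $\lambda=r_{k-1}/\|o-h_{k-1}\|<1$, and
$$
\begin{aligned}
\|h_k-g\|^2&=(1-\lambda)\|h_{k-1}-g\|^2+\lambda\|o-g\|^2-\lambda(1-\lambda)\|o-h_{k-1}\|^2\\
&\le\alpha^2+(1-\lambda)r_{k-1}^2+\lambda r_k^2-(1-\lambda)r_{k-1}^2/\lambda\ \le\ \alpha^2+r_k^2 .
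\end{aligned}
$$

The mean of $\hat g$ telescopes to $h_{k^*}$, where $k^*\le K$ is the least index $k\ge0$ with $r_k\le\theta/2$. This proves the first bound. If $\theta\ge2L$, then $k^*=0$ and $\hat g=0$.

Next, $\mathbb E\|\hat g\|^2\le\sum_kr_{k-1}^2/\pi_k=4LS$. A nonzero output at level $k$ has norm at most
$$2L\sqrt{C_k}\le\sigma^2/r_{k-1}\le2\sigma^2/\theta.$$
The expected cost is at most $\sum_k\pi_kC_k=S/L$. ∎

### B.2 A descent inequality

Write $g_t=\nabla F(z_t)$, which exists almost surely. Let $\mathbb E_t$ denote expectation given the first $t-1$ iterations. Let $\bar F(x)$ be the average of $F$ over the ball of radius $\varrho$ around $x$. Note that
$$
\theta_t=\tau+\|m_t\|,\qquad\text{hence}\qquad\tfrac12\theta_t^2\le\tau^2+\|m_t\|^2.\tag{B.2}
$$

**Lemma B.2.** *Run Algorithm 2 with any $x_1$ and any $\eta,\varrho>0$. Then $\|p_t\|<1$ and $\theta_t\le4L$ for all $t$. Let $T'$ be a bounded stopping time. Let $q_t$ be determined by the first $t-1$ iterations, and suppose that $\langle g_t,q_t\rangle\ge\|q_t\|^2$ for $t\le T'$. Then*
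$$
\frac2\eta\,\mathbb E\big[\bar F(x_1)-\bar F(x_{T'+1})\big]\ge\mathbb E\sum_{t\le T'}\Big[\|q_t\|^2-2\langle\hat g_t-m_t,q_t\rangle+\|m_t\|^2-\alpha^2-\tfrac38\theta_t^2\Big].
$$

*Proof.* Suppose inductively that $\|p_t\|<1$ and $\theta_t\le4L$. Then $\theta_t^2\le8\sigma^2$, so $\|\hat g_t-m_t\|\le10\sigma^2/\theta_t$ by Lemma B.1. It follows that
$$
\|p_{t+1}-p_t\|\le(1-\|p_t\|)/48.\tag{B.3}
$$
In particular, $\|p_{t+1}\|<1$ and $\theta_{t+1}\le2\theta_t$. This completes the induction if $\theta_t<2L$. If $\theta_t\ge2L$, then $\hat g_t=0$ and $p_{t+1}=(1-\theta_t/W)p_t$, so $\theta_{t+1}\le\theta_t$.

Consider the barrier $\psi(p)=-\|p\|-\log(1-\|p\|)\ge0$. It satisfies $\nabla\psi(p_t)=m_t/\tau$ and $\|\nabla^2\psi(p)\|\le(1-\|p\|)^{-2}$. By (B.3), its Hessian has norm at most $4\theta_t^2/\tau^2$ on $[p_t,p_{t+1}]$. Hence
$$
\langle\hat g_t-m_t,m_t\rangle\ge\tau W\big(\psi(p_{t+1})-\psi(p_t)\big)-\frac{2\theta_t^2\|\hat g_t-m_t\|^2}{\tau W}.
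$$
We have $\mathbb E_t\|\hat g_t-m_t\|^2\le(1+\sqrt8)^2\sigma^2\le15\sigma^2$ and $\tau W=480\sigma^2$. Summing, and using $\psi(p_1)=0$,
$$
2\,\mathbb E\sum_{t\le T'}\langle\hat g_t-m_t,m_t\rangle\ge-\tfrac18\,\mathbb E\sum_{t\le T'}\theta_t^2.\tag{B.4}
$$

Now apply (4.1) with $h=\mathbb E_t[\hat g_t\mid z_t]$ and drop its last two terms. Lemma B.1 gives
$$
2\,\mathbb E_t\langle g_t,m_t\rangle\ge\|q_t\|^2+\|m_t\|^2-\alpha^2-\tfrac14\theta_t^2+2\,\mathbb E_t\langle\hat g_t-m_t,m_t-q_t\rangle .
$$
Integrating $\nabla\bar F$ along the segment shows that $\eta\,\mathbb E_t\langle g_t,m_t\rangle=\bar F(x_t)-\bar F(x_{t+1})$. Sum over $t\le T'$ and use (B.4). ∎

### B.3 Proof of Theorem 4.1

Split $[T]$ into consecutive windows $I_1,\dots,I_n$. Close a window as soon as the sum of $\theta_t$ over it reaches $6W$; the last window may fall short. Each window has sum at most $6W+4L\le7W$. The iterates therefore travel at most $7W\eta=\delta/4$ during a window.

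Let $t_i$ be the first index of $I_i$, and let $q^i$ be the minimum-norm element of $\partial_{\delta/2}F(x_{t_i})$. Put $q_t=q^i$ for $t\in I_i$. Since $\|z_t-x_{t_i}\|\le\delta/2$ for $t\in I_i$, these vectors satisfy the hypothesis of Lemma B.2.

**Lemma B.3.** *On every run,*
$$
\sum_{t\le T}\big[\|q_t\|^2-2\langle\hat g_t-m_t,q_t\rangle\big]\ge\sum_{t\le T}\big[s_\delta(x_t)^2-\tfrac19\theta_t^2\big]-6WL .
$$

*Proof.* Recall that $\hat g_t-m_t=W(p_{t+1}-p_t)$, that $p_1=0$, and that $\|p_t\|<1$ and $\|q^i\|\le L$. Summation by parts gives
$$
\sum_t\langle\hat g_t-m_t,q_t\rangle\le WL+W\sum_{i\le n-1}\|q^i-q^{i+1}\|\le3WL+W\sum_{i\le n-2}\|q^i-q^{i+1}\|.\tag{B.5}
$$

Let $N_i=|I_i|$ and $E_i=\sum_{t\in I_i}\big(\|q^i\|^2-s_\delta(x_t)^2\big)$. We have $E_i\ge0$, because $q^i\in\partial_\delta F(x_t)$ for $t\in I_i$.

For $t\in I_i\cup I_{i+1}$, the point $x_t$ is within $\delta/2$ of both $x_{t_i}$ and $x_{t_{i+1}}$. So $\partial_\delta F(x_t)$ contains $q^i$ and $q^{i+1}$, and hence their average with weights proportional to $N_i$ and $N_{i+1}$. Bounding $s_\delta(x_t)$ by the norm of this average, and then using the AM–GM inequality,
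$$
E_i+E_{i+1}\ge\frac{N_iN_{i+1}}{N_i+N_{i+1}}\|q^i-q^{i+1}\|^2\ge4W\|q^i-q^{i+1}\|-4W^2\Big(\frac1{N_i}+\frac1{N_{i+1}}\Big).
$$
For $i<n$, Cauchy–Schwarz gives $36W^2/N_i\le\sum_{t\in I_i}\theta_t^2$. Summing the last display over $i\le n-2$ and halving,
$$
\sum_iE_i\ge2W\sum_{i\le n-2}\|q^i-q^{i+1}\|-\tfrac19\sum_t\theta_t^2 .
$$
Combining this with (B.5) proves the lemma. ∎

To finish the proof of the theorem, note that $\bar F(x_1)-\bar F(x_{T+1})\le\Delta+\delta L/4$ and that $\frac38+\frac19<\frac12$. Lemmas B.2 and B.3 and inequality (B.2) yield
$$
\Big(\frac{56\Delta}\delta+20L\Big)W\ge\mathbb E\sum_{t\le T}\big[s_\delta(x_t)^2-\alpha^2-\tau^2\big].
$$
By the choice of $T$, we get $\mathbb E s_\delta(x^{\rm out})^2\le\alpha^2+2\tau^2=\alpha^2+\epsilon^2$. The expected cost is at most
$$\frac{TS}{L}=O\left(\frac{(\Delta+\delta L)S^2}{\delta\epsilon^3}\right),$$
and (B.1) completes the proof. ∎

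## C Proofs from Section 5

Algorithm 3 of [1] takes steps $x_t=x_{t-1}+u_t$, where $u_1=0$ and $u_{t+1}=\mathrm{clip}_D(u_t-\eta\tilde g_t)$. Here $\tilde g_t$ is the oracle's answer at a uniform point $z_t\in[x_{t-1},x_t]$. The output is the mean of the $z_t$ over a random block of $M=\lfloor\delta/D\rfloor$ steps.

### C.1 Proof of Proposition 5.1

Fix $a\in(0,\alpha)$ and a large $\Lambda$. Let $F$ be the periodic sawtooth that rises with slope $a$ over length $\Lambda$ and then falls with slope $-L$ over length $a\Lambda/L$. The oracle returns the right derivative of $F$ minus $\alpha$. Every answer is at most $a-\alpha<0$.

The prescribed parameters are $D=\Theta(\epsilon^2)$ and $\eta=\Theta(\epsilon^3)$. Hence $u_t=D$ after $O(1/\epsilon)$ steps, which for small $\epsilon$ is within the first block. The remaining block means form an arithmetic progression with $\Theta(1/\epsilon)$ terms and spacing $MD\to\delta$.

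At a point farther than $\delta$ from every kink, $s_\delta$ equals the absolute slope. Counting such points in each period gives
$$
\liminf_{\epsilon\to0}\ \mathbb E s_\delta(x^{\rm out})\ge\frac{a(\Lambda-3\delta)+L(a\Lambda/L-3\delta)}{\Lambda(1+a/L)}.
$$
Choose $\Lambda$ large and $a$ close to $\alpha$. ∎

### C.2 Proof of Theorem 5.2

**(a)** Let $F$ be a sawtooth with period $\Lambda=2\Delta/\alpha$ and a uniformly random phase. Give it slope $2(1-\zeta)\alpha$ on a fraction $\zeta$ of each period and slope $-2\zeta\alpha$ on the rest. It is $2\alpha$-Lipschitz, and its range has length $2\zeta(1-\zeta)\alpha\Lambda\le\Delta$.

The constant answer $(1-2\zeta)\alpha$ has error $\alpha$ almost everywhere. With this oracle, the output is independent of the phase. Its $\delta$-neighborhood therefore lies inside a rising piece with probability at least $\zeta-2\delta/\Lambda=\zeta-\alpha\delta/\Delta$. Some fixed phase does at least as well as this average.

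**(b)** Run the clipped iteration with block length $M=\lceil(8L/\epsilon)^2\rceil$, $\ D=\delta/(2M)$, and $\eta=D/(L\sqrt M)$. Perturb each query uniformly in a ball of radius $\delta/2$. Let $\bar F$ be the corresponding average of $F$, and let $g_t$ be the true gradient at the query. Let $\lambda_k$ be the norm of the mean answer in block $k$.

Since $\|\tilde g_t\|\le2L$, online gradient descent has regret at most $2D^2/\eta+2\eta ML^2=4DL\sqrt M$ on each block. Together with $\langle g_t-\tilde g_t,u_t\rangle\le\alpha D$, this gives
$$
\sum_{t\in\text{block }k}\langle g_t,u_t\rangle\le DM\,(\alpha-\lambda_k+\epsilon/2).
$$
The quantities $\bar F(x_t)-\bar F(x_{t-1})-\langle g_t,u_t\rangle$ are martingale differences bounded by $2LD$. Let $T$ be a multiple of $M$. By Azuma's inequality, with probability at least $1-\zeta$,
$$
\min_k\lambda_k\le\alpha+\frac\epsilon2+\frac{\Delta+\delta L}{DT}+2L\sqrt{\frac{2\log(1/\zeta)}T}.
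$$
For polynomially large $T$, the right side is at most $\alpha+\epsilon$. Output the starting point of the block with the smallest $\lambda_k$. All queries of that block lie within $\delta$ of it, so $s_\delta\le\lambda_k+\alpha\le2\alpha+\epsilon$.

**(c)** A *trial* from $x$ runs the iteration of Algorithm 2 with $x_1=x$, $\ c\equiv1$, and
$$\eta=\frac{\tau\delta}{64WL},\qquad\varrho=\frac{\tau\delta}{256L}.$$
It stops once $\eta\sum_t\theta_t\ge\delta/2$ and returns the resulting iterate $x'$. A trial takes $O(L^3/\epsilon^3)$ steps, and its iterates and queries stay within $\delta$ of $x$.

Suppose that $s_\delta(x)^2>\alpha^2+\epsilon^2$. Apply Lemma B.2 with every $q_t$ equal to the minimum-norm element of $\partial_\delta F(x)$. The sum $\sum_t\langle\hat g_t-m_t,q_t\rangle$ telescopes and is at most $WL$. By (B.2),
$$
2\,\mathbb E[\bar F(x)-\bar F(x')]\ge\frac\eta8\,\mathbb E\sum_t\theta_t^2-2\eta WL\ge\frac{\tau\delta}{16}-\frac{\tau\delta}{32}.
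$$
Since $|F-\bar F|\le L\varrho$, we obtain $\mathbb E[F(x)-F(x')]\ge\tau\delta/128$. The decrease never exceeds $L\delta$. It is therefore at least $\tau\delta/256$ with probability at least $\tau/(256L)$.

Starting from $0$, repeat trials, and move to $x'$ whenever the values show such a decrease. At most $P=1+256\Delta/(\tau\delta)$ points serve as starting points. Output the current point after $\lceil(256L/\tau)\log(P/\zeta)\rceil$ consecutive unsuccessful trials. By a union bound, the probability of stopping at a point with $s_\delta^2>\alpha^2+\epsilon^2$ is at most $\zeta$. ∎
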